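# How Good Is a Voted Consensus? Approximation Guarantees for Refreshed Multi-Threshold Random Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

In sketch-based personalized federated learning, the server never forms a global model. It broadcasts majority votes on thresholded random projections of the client models, and it refreshes the projections every round. The votes are optimal among sign patterns, but their quality in parameter space is unknown. We ask which model the broadcasts describe, and how its average distance to the clients compares with that of the best common model. For Gaussian sketches and fine thresholds, the decoded broadcasts average to the projection median of Durocher and Kirkpatrick. We prove that this point is within a factor $4/3$ of optimal in every dimension, improving the previous bound $1.547$. For coplanar models we determine the exact factor, $\sqrt{1+4/\pi^2}\approx1.185$, which closes the gap left by Durocher and Kirkpatrick in 2009. Both constants are below the worst-case factor of a single fixed or random orthogonal sketch, in high dimension and in the plane respectively.

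**Keywords:** personalized federated learning, random sketching, majority voting, projection median, geometric median

## 1. Introduction

Low-bit methods for personalized federated learning (PFL) coordinate clients without transmitting a model in either direction. In pFedLMS, proposed by Zhang, Hou, Cheng, Feng and Gong [1], each client projects each layer at random and compares the result with $T$ thresholds. The server returns a weighted majority vote for every comparison. These votes are the only model information that the clients share, apart from a few layer statistics.

Two aspects of this design remain unexplained. First, Lemma 1 of [1] shows that the vote minimizes a Hamming disagreement between sketches. It does not say whether the vote describes a parameter vector close to the clients. Second, refreshing the sketches worsens the convergence bound of [1] but improves the reported accuracy. This leads to the following question.

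> Over many refreshed sketches, which model do the broadcasts describe, and how much farther is it from the clients than the best possible common model?

We measure a common model by its weighted average Euclidean distance to the client models. The optimum is the geometric median, whose direct computation uses the uncompressed models. Table 1 summarizes the answer.

| Source of the consensus | Dimension 2 | Supremum over dimensions |
|---|---|---|
| One fixed orthogonal sketch [3, 5] | $\sqrt2$ | $1.547$ |
| One random orthogonal sketch, expected cost [6] | $4/\pi\approx1.273$ | in $[\sqrt2,\,1.547]$ |
| Refreshed sketches, previous bounds [3, 5, 6] | in $[1.185,\,1.273]$ | in $[1.185,\,1.547]$ |
| **Refreshed sketches, this paper** | $\sqrt{1+4/\pi^2}\approx1.185$ | in $[1.185,\,4/3]$ |

*Table 1: Worst-case ratio to the optimal cost, in the limit of fine thresholds and, in the last two rows, many rounds.*

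### 1.1 Main Contributions

1) We identify the model described by refreshed multi-threshold votes as the projection median of the client models.

2) We determine its exact approximation factor in the plane. The result covers all coplanar configurations in any dimension, including any three clients.

3) We prove the factor $4/3$ for all dimensions, client numbers and weights. The exact factor in dimension three and higher remains open.

4) We extend the bound to finitely many thresholds and rounds, with models that change during training. No extra communication is needed.

### 1.2 Related Work

Majority voting on signs appears in signSGD [10]. The method pFed1BS [2] applies it to one-bit sketches of personalized models, and pFedLMS [1] adds layer-wise thresholds. Their analyses bound gradient norms of the client objectives. The geometric median is a standard robust aggregate in federated learning [9].

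Durocher and Kirkpatrick [3] introduced the projection median and placed its planar approximation factor between $\sqrt{1+4/\pi^2}$ and $4/\pi$. Basu, Bhattacharya and Talukdar [4] proved an upper bound of order $\sqrt n$ in dimension $n$. Chen and Nason [8] compute the projection median by averaging over random projections, and our decoder is a quantized version of that idea.

Another line of work concerns facility location. Gravin and Jia [5] proved the asymptotically tight factor $\sqrt{6\sqrt3-8}\approx1.547$ for the coordinate-wise median. Barak [6] analyzed its randomly rotated version and related it to the projection median; see [7] for other costs. The projection median is the expectation of the rotated median, so it inherits the bound $1.547$ by convexity. Barak's lower bounds show that this route cannot give less than $4/\pi$ in the plane or $\sqrt2$ in high dimension.

From [3] we take the lower-bound example and the comparison with one-dimensional costs. From [5] we take the idea of weighting the median constraints by squared medians. The pairing argument of Lemmas 3 and 4 and the Gaussian estimate of Lemma 5 are the new steps.

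## 2. Problem Formulation

We fix one layer and drop its index. Client $k$ has a model $\theta_k\in\mathbb R^n$ and a weight $p_k>0$, with $\sum_kp_k=1$. Define

$$\mathcal C(z)=\sum_kp_k\|\theta_k-z\|,\qquad \mathcal C_\star=\min_z\mathcal C(z).$$

For several layers, all results apply to the sum of the layer costs.

Let $\phi_1,\dots,\phi_m$ be the rows of the sketching operator $\Phi$, and let $\tau_1<\dots<\tau_T$ be the thresholds. With $\operatorname{sign}(0)=1$, the server of [1] broadcasts

$$v_t(i)=\operatorname{sign}\Big(\sum_kp_k\operatorname{sign}(\langle\phi_i,\theta_k\rangle-\tau_t)\Big).$$

If exactly $s$ of the $T$ votes for row $i$ are positive, its consistency interval is $\mathcal I_i=[\tau_s,\tau_{s+1}]$. Here $\tau_0=-\infty$ and $\tau_{T+1}=+\infty$.

A number $y$ is a *median in direction $g$* if the clients with $\langle g,\theta_k\rangle\ge y$ and those with $\langle g,\theta_k\rangle\le y$ each have weight at least $1/2$. Medians minimize $\sum_kp_k|\langle g,\theta_k\rangle-y|$. Let $\bar h(g)$ be the largest median, and let

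$$h(g)=\tfrac12\big(\bar h(g)-\bar h(-g)\big)$$

be the midpoint median. The function $h$ is odd and positively homogeneous. The weighted **projection median** is

$$M=\mathbb E[g\,h(g)],\qquad g\sim\mathcal N(0,I_n).$$

In polar coordinates, $M=n\,\mathbb E[\omega\,h(\omega)]$ for $\omega$ uniform on the unit sphere. For equal weights this is the definition in [3, 4].

**Lemma 1 (What the vote encodes).** *For every row, $\bar h(\phi_i)\in\mathcal I_i$. Moreover, $M=\mathbb E[g\,\bar h(g)]$. The point $M$ commutes with translations of the models and can be computed within any affine subspace that contains them.*

## 3. Algorithm Design

Training and communication are left as in [1]. Any client can read a model from the broadcasts of rounds $r=1,\dots,R$ as follows.

**Interval decoding.** Let $\hat y^r_i$ be the point of $\mathcal I_i^r$ closest to zero.

**Back-projection and averaging.** Output

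$$\bar z=\frac1R\sum_{r=1}^R(\Phi^r)^\top\hat y^r .$$

**Remark 1.** The consensus enters the regularizer gradient of [1] through $T^{-1}\Phi^\top\sum_tv_t$. For equally spaced thresholds symmetric about zero, this vector is proportional to the back-projection of the interval midpoints, with the two end intervals truncated. For quantile thresholds, it back-projects a monotone transform of the decoded values. Our guarantees concern $\bar z$ and $M$, not test accuracy.

## 4. Theoretical Analysis

Throughout, put

$$\kappa=\frac2\pi,\qquad c=\sqrt{1+\kappa^2},\qquad |a\wedge b|=\sqrt{\|a\|^2\|b\|^2-\langle a,b\rangle^2}.$$

Both upper bounds use the following estimate.

**Lemma 2 (Gaussian products).** *For all $a,b\in\mathbb R^n$,*

$$\mathbb E|\langle g,a\rangle\langle g,b\rangle|\le\sqrt{\langle a,b\rangle^2+\kappa^2|a\wedge b|^2}.$$

For the next two lemmas, let $n=2$ and translate the models so that $M=0$. With $\omega$ uniform on the unit circle, define

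$$\ell_x(\omega)=\langle\omega,x\rangle-h(\omega),\qquad L(x)=\frac\pi2\,\mathbb E|\ell_x|,\qquad \psi(x)=\|x\|-cL(x).$$

The weighted sum of $L$ over the clients will be a lower bound on $\mathcal C_\star$. Thus $\psi$ measures how far a client exceeds its share of $c\,\mathcal C_\star$.

**Lemma 3 (Pair cancellation).** *If $\langle x,x'\rangle\le\|x\|\|x'\|/\sqrt2$, then $\psi(x)+\psi(x')\le0$.*

**Lemma 4 (Separating direction).** *If $\psi(x)>0$, then some unit vector $\omega$ within angle $\pi/4$ of $x$ satisfies $h(\omega)\le0$.*

The proof of Lemma 3 uses the boundedness of the circle, which has no dimension-free analogue. In general dimension we use a pointwise inequality instead.

**Lemma 5 (Dimension-free pointwise bound).** *Let $h$ be any function on Gaussian space with $0<\mathbb Eh^2<\infty$, and let $M=\mathbb E[gh(g)]$. For $x\in\mathbb R^n$ define*

$$A_x=\{g:\ h(g)(\langle g,x\rangle-h(g))\ge0\},\qquad \nu(x)=\frac{\mathbb E[h^2\mathbf 1_{A_x}]}{\mathbb Eh^2}.$$

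*Then*

$$\|x-M\|+(2\nu(x)-1)\|M\|\le\tfrac43\|x\|.$$

These lemmas give the main result.

**Theorem 1.** *For all dimensions, client models and weights:*

*(a) $\mathcal C(M)\le\frac43\,\mathcal C_\star$.*

*(b) If the models lie in an affine plane, then $\mathcal C(M)\le\sqrt{1+4/\pi^2}\;\mathcal C_\star$.*

*(c) For every $n\ge2$, the constant in (b) cannot be reduced.*

To treat an actual training run, we make two assumptions.

**Assumption 1.** The operator $\Phi^r\in\mathbb R^{m\times n}$, with $m\le n$, has independent $\mathcal N(0,1/m)$ entries. It is independent of the earlier rounds and of the current models $\theta_k^r$. The thresholds may depend on $\Phi^r$, as they do in [1].

**Assumption 2.** $\mathbb E\sum_kp_k\|\theta_k^r\|^2\le B^2$ for all $r$.

Superscripts $r$ refer to the models of round $r$. Let $y_i^r=\bar h^r(\phi_i^r)$, and define the quantization error and the model drift by

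$$\varepsilon_T^2=\frac1R\sum_r\mathbb E\|\hat y^r-y^r\|^2,\qquad d=\frac1R\sum_r\mathbb E\sum_kp_k\|\theta_k^r-\theta_k^R\|.$$

**Theorem 2.** *Under Assumptions 1 and 2,*

$$\mathbb E\,\mathcal C^R(\bar z)\le\frac43\,\mathbb E\,\mathcal C^R_\star+\varepsilon_T+8B\sqrt{\frac n{mR}}+\frac73\,d .$$

The three additive terms come from thresholding, sketching and model movement. Suppose the models are fixed and not all zero, and $m\ge2$. Then $d=0$, and the quantile thresholds of [1] almost surely become dense as $T\to\infty$. Since $|\hat y_i-y_i|\le|y_i|$, dominated convergence gives $\varepsilon_T\to0$. The proof of Theorem 2 then shows that $\bar z\to M$ in mean as $T,R\to\infty$.

## 5. Worst-Case Examples

### 5.1 Gaussian Sketches

The following configuration is the example of [3]. Place weight $N^{-2}$ at $Ne_1$ and divide the remaining weight equally between $e_2$ and $-e_2$. For $N\ge2$, any two clients form a strict majority. Hence $h(g)$ is $Ng_1$ clipped to $[-|g_2|,|g_2|]$.

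As $N\to\infty$, dominated convergence gives

$$M\to\mathbb E\big[g\operatorname{sign}(g_1)|g_2|\big]=\kappa e_1 .$$

Therefore $\mathcal C(M)\to c$, while $\mathcal C_\star\le\mathcal C(0)\to1$.

### 5.2 Hadamard Sketches

The experiments of [1] use randomized Hadamard operators, whose rows are rescaled uniform sign vectors. If $g$ is a uniform sign vector, the same example gives $h(g)=g_1$ and $\mathbb E[gh(g)]=e_1$. The ratio then tends to $\sqrt2>4/3$. Theorem 1 therefore does not extend to Hadamard sketches, and Gaussian sketches are strictly better in the worst case for every $n\ge2$.

## 6. Conclusion

Refreshed multi-threshold votes on Gaussian sketches describe the projection median of the client models. Its cost is at most $4/3$ times the optimum in every dimension, and its exact planar factor is $\sqrt{1+4/\pi^2}$. We expect the planar constant to hold in all dimensions, but we have not proved this.

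## Appendix A. Proof of Theorems and Lemmas

### A.1 Proof of Theorem 1

**Part (a).** Translate a geometric median to the origin. If $h=0$ almost everywhere, then $M=0$ and the claim holds.

Otherwise, the definition of a median gives $\sum_kp_k\mathbf 1\{g\in A_{\theta_k}\}\ge1/2$ for every $g$. Multiplying by $h(g)^2$ and integrating yields $\sum_kp_k\nu(\theta_k)\ge1/2$. Summing Lemma 5 over the clients with weights $p_k$ gives $\mathcal C(M)\le\frac43\mathcal C(0)$.

**Part (b).** By Lemma 1, assume $n=2$ and $M=0$. Recall that $\mathbb E|\langle\omega,x\rangle|=\kappa\|x\|$. Since medians minimize absolute deviation, every $z$ satisfies

$$\sum_kp_kL(\theta_k)\le\frac\pi2\sum_kp_k\mathbb E|\langle\omega,\theta_k-z\rangle|=\mathcal C(z).$$

It therefore suffices to prove $\sum_kp_k\psi(\theta_k)\le0$.

Let $x$ maximize $\psi$ among the client models. We may assume $\psi(x)>0$. Take $\omega$ from Lemma 4, and let

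$$H=\{k:\langle\omega,\theta_k\rangle\le h(\omega)\}.$$

The weight $P$ of $H$ is at least $1/2$. Because $h(\omega)\le0$, each nonzero model in $H$ makes an angle of at least $\pi/2$ with $\omega$, and so at least $\pi/4$ with $x$.

Lemma 3 gives $\psi(\theta_k)\le-\psi(x)$ for all $k\in H$, including any model at the origin. All other clients satisfy $\psi(\theta_k)\le\psi(x)$. Hence

$$\sum_kp_k\psi(\theta_k)\le(1-2P)\psi(x)\le0.$$

**Part (c).** This follows from the example in Section 5.1. ∎

### A.2 Proof of Theorem 2

Let $\mathbb E_r$ denote expectation conditional on the earlier rounds and the models of round $r$. Put $\hat z^r=(\Phi^r)^\top\hat y^r$. By homogeneity and Lemma 1, $\mathbb E_r[(\Phi^r)^\top y^r]=M^r$.

*Bias.* Every unit vector $a$ satisfies $\mathbb E\|\Phi^ra\|^2=1$. By Cauchy–Schwarz,

$$\langle a,\mathbb E_r\hat z^r-M^r\rangle=\mathbb E_r\langle\Phi^ra,\hat y^r-y^r\rangle\le\big(\mathbb E_r\|\hat y^r-y^r\|^2\big)^{1/2}.$$

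Thus $\frac1R\sum_r\mathbb E\|\mathbb E_r\hat z^r-M^r\|\le\varepsilon_T$.

*Variance.* For each row, at least half of the weight has $|\langle\phi_i^r,\theta_k^r\rangle|\ge|y_i^r|$. Hence

$$\|\hat y^r\|^2\le\|y^r\|^2\le2\sum_kp_k\|\Phi^r\theta^r_k\|^2.$$

Since $\mathbb E\|\Phi^r\theta\|^4\le3\|\theta\|^4$, Minkowski's inequality gives

$$\big(\mathbb E_r\|\hat y^r\|^4\big)^{1/2}\le2\sqrt3\sum_kp_k\|\theta_k^r\|^2.$$

An $m\times n$ standard Gaussian matrix $G$ satisfies $\Pr(\|G\|\ge\sqrt n+\sqrt m+s)\le e^{-s^2/2}$ for $s\ge0$ [11, Theorem II.13]. Integrating this bound gives

$$\big(\mathbb E\|\Phi^r\|^4\big)^{1/4}\le\frac{\sqrt n+\sqrt m+2}{\sqrt m}\le4\sqrt{n/m}.$$

By Cauchy–Schwarz, $\mathbb E\|\hat z^r\|^2\le32\sqrt3\,B^2n/m<64B^2n/m$. The differences $\hat z^r-\mathbb E_r\hat z^r$ are orthogonal across rounds, so

$$\mathbb E\Big\|\bar z-\frac1R\sum_rM^r\Big\|\le\varepsilon_T+8B\sqrt{\frac n{mR}}.\tag{1}$$

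*Drift.* Let $d_r=\sum_kp_k\|\theta_k^r-\theta_k^R\|$. Then $|\mathcal C^r-\mathcal C^R|\le d_r$ everywhere, and Theorem 1(a) gives

$$\mathcal C^R(M^r)\le\tfrac43\mathcal C^R_\star+\tfrac73d_r.$$

The function $\mathcal C^R$ is convex and 1-Lipschitz. Averaging over $r$ and applying (1) proves the theorem. ∎

### A.3 Proof of Lemma 1

The vote $v_t(i)$ is positive exactly when the clients with $\langle\phi_i,\theta_k\rangle\ge\tau_t$ have weight at least $1/2$. This is equivalent to $\bar h(\phi_i)\ge\tau_t$, which proves the first claim. The symmetry $g\mapsto-g$ gives $\mathbb E[g\bar h]=\mathbb E[gh]$.

Translating the models by $a$ adds $\langle g,a\rangle$ to $h$, and hence adds $a$ to $M$. If the models lie in a linear subspace $U$, then $h$ depends only on the $U$-component of $g$. The orthogonal component is independent of it and has mean zero. ∎

### A.4 Proof of Lemma 2

We may assume that $a$ and $b$ are unit vectors with inner product $\rho$. Polar coordinates give the classical formula

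$$\mathbb E|\langle g,a\rangle\langle g,b\rangle|=\frac1\pi\int_0^\pi|\rho+\cos\varphi|\,d\varphi=\kappa\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big)=:f(\rho).$$

Since $f'(\rho)=\kappa\arcsin\rho$, the function $f$ is a power series in $\rho^2$ with nonnegative coefficients. Thus $f^2$ is convex as a function of $\rho^2\in[0,1]$. Its endpoint values are $\kappa^2$ and $1$, so $f(\rho)^2\le\rho^2+\kappa^2(1-\rho^2)$. ∎

### A.5 Proof of Lemma 3

Because $M=0$ and $2\mathbb E[\omega\omega^\top]=I$, every $x\in\mathbb R^2$ satisfies

$$x=2\,\mathbb E[\omega\,\ell_x(\omega)].\tag{2}$$

Write $x=\|x\|u$ and $x'=\|x'\|u'$, where $u,u'$ are unit vectors with $\langle u,u'\rangle\le1/\sqrt2$. If either point is zero, choose $u'=-u$. Put

$$a=\frac{u+u'}2,\qquad b=\frac{u-u'}2,\qquad\delta=x-x'.$$

Then $a\perp b$ and $\|a\|^2+\|b\|^2=1$. Also,

$$\|a\|^2\le\frac{1+1/\sqrt2}2<0.86<\frac{\pi^2+4}{16}=\Big(\frac{c\pi}4\Big)^2.\tag{3}$$

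Since $\ell_x-\ell_{x'}=\langle\omega,\delta\rangle$, the function

$$e=|\ell_x|+|\ell_{x'}|-|\langle\omega,\delta\rangle|$$

is nonnegative. By (2),

$$\begin{aligned}\|x\|+\|x'\|&=\langle b,\delta\rangle+2\,\mathbb E[\langle\omega,a\rangle(\ell_x+\ell_{x'})]\\&\le\langle b,\delta\rangle+2\,\mathbb E|\langle\omega,a\rangle\langle\omega,\delta\rangle|+2\|a\|\,\mathbb Ee.\end{aligned}$$

In the plane, $2\mathbb E|\langle\omega,a\rangle\langle\omega,\delta\rangle|=\mathbb E|\langle g,a\rangle\langle g,\delta\rangle|$. Choose orthonormal coordinates with $a$ on the first axis and $b$ on the second. By Lemma 2 and Cauchy–Schwarz, the first two terms sum to at most

$$\|b\||\delta_2|+\|a\|\sqrt{\delta_1^2+\kappa^2\delta_2^2}\le\sqrt{\delta_1^2+(1+\kappa^2)\delta_2^2}\le c\|\delta\|.$$

Together with (3), this gives

$$\|x\|+\|x'\|\le c\|\delta\|+\frac{c\pi}2\mathbb Ee=c\big(L(x)+L(x')\big).\qquad∎$$

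### A.6 Proof of Lemma 4

Since $\psi(x)>0$, we have $x\ne0$. Parametrize $\omega$ by its angle $\varphi$ from $x$. The function $\ell_x$ is odd in $\omega$, so (2) and the definition of $L$ give

$$\frac\pi2\|x\|=\int_{-\pi/2}^{\pi/2}\ell_x\cos\varphi\,d\varphi,\qquad 2L(x)=\int_{-\pi/2}^{\pi/2}|\ell_x|\,d\varphi.$$

Suppose that $h>0$ for all $|\varphi|\le\pi/4$. Then $\ell_x\le\|x\|\cos\varphi$ on that arc. Consequently, for $|\varphi|\le\pi/2$,

$$\ell_x\cos\varphi\le\frac{|\ell_x|}{\sqrt2}+\|x\|\Big(\cos\varphi-\frac1{\sqrt2}\Big)_+\cos\varphi.$$

Integration gives

$$\frac\pi2\|x\|\le\sqrt2\,L(x)+\Big(\frac\pi4-\frac12\Big)\|x\|.$$

Thus $L(x)\ge\frac{\pi+2}{4\sqrt2}\|x\|>0.9\|x\|$. Since $c>1.18$, this contradicts $\psi(x)>0$. ∎

### A.7 Proof of Lemma 5

If $x=0$, then $\nu(x)=0$ and the claim holds. Otherwise, rescale $x$ and $h$ together so that $\|x\|=1$. Write $A=A_x$, $\nu=\nu(x)$, and

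$$S=\|x-M\|+\|M\|,\qquad D=\|x-M\|-\|M\|.$$

Then $|D|\le1\le S$, and the claim reads $\nu S+(1-\nu)D\le4/3$.

Suppose that it fails. Then $S>4/3$ and $\nu>0$, and

$$q:=\frac{S-4/3}{4/3-D}>\frac{1-\nu}\nu.$$

In particular, $q>0$ and

$$\mathbb E[h^2\mathbf 1_{A^c}]\le q\,\mathbb E[h^2\mathbf 1_A].\tag{4}$$

**Step 1: a bound on $M$ in every direction.** Fix $\zeta\neq0$. Put $s=\langle\zeta,x\rangle$, $t=|\zeta\wedge x|$, $g_x=\langle g,x\rangle$ and $g_\zeta=\langle g,\zeta\rangle$. For every $\lambda>0$, (4) implies

$$\langle\zeta,M\rangle\le\mathbb E\big[(g_\zeta h+\lambda qh^2)\mathbf 1_A+(g_\zeta h-\lambda h^2)\mathbf 1_{A^c}\big].$$

On $A$, the value $h$ lies between $0$ and $g_x$. By convexity, the integrand there is at most $\max\{0,\,g_\zeta g_x+\lambda qg_x^2\}$. On $A^c$, it is at most $g_\zeta^2/(4\lambda)$. In both cases it is at most $g_\zeta^2/(4\lambda)+Q_+$, where

$$Q=g_\zeta g_x+\lambda qg_x^2-\frac{g_\zeta^2}{4\lambda}=\langle g,a+b\rangle\langle g,a-b\rangle,$$

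$$a=\sqrt{\lambda(1+q)}\,x,\qquad b=\frac{\zeta-2\lambda x}{2\sqrt\lambda}.$$

Set $\Delta=\lambda q-\|\zeta\|^2/(4\lambda)$. Then

$$\mathbb EQ=s+\Delta,\qquad|(a+b)\wedge(a-b)|=\sqrt{1+q}\;t,\qquad\lambda q+\frac{\|\zeta\|^2}{4\lambda}=\sqrt{\Delta^2+q\|\zeta\|^2}.$$

Let $W=2M-x$. Using $2Q_+=Q+|Q|$ and Lemma 2, we obtain

$$\langle\zeta,W\rangle\le\sqrt{\Delta^2+P_1^2}+\sqrt{(s+\Delta)^2+P_2^2},$$

where $P_1=\sqrt q\,\|\zeta\|$ and $P_2=\kappa\sqrt{1+q}\;t$.

As $\lambda$ ranges over $(0,\infty)$, the quantity $\Delta$ takes every real value. Choose $\Delta=-sP_1/(P_1+P_2)$, and apply the result to both $\zeta$ and $-\zeta$. This gives

$$\langle\zeta,W\rangle^2\le s^2+\big(\sqrt q\,\|\zeta\|+\kappa\sqrt{1+q}\;t\big)^2.\tag{5}$$

**Step 2: reduction to two scalars.** Write $W=Xx+W_\perp$ with $W_\perp\perp x$. The definitions of $S$ and $D$ give

$$X=-SD,\qquad\|W_\perp\|^2=(S^2-1)(1-D^2).$$

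Put $\alpha=3S-3>1$, and note that $S^2-\alpha=S^2-3S+3>0$. If $D=1$, then (5) with $\zeta=x$ gives $S^2\le1+q=\alpha$, a contradiction.

Assume therefore that $D<1$, and put $\beta=\kappa^2(S-D)/(1-D)$. Apply Cauchy–Schwarz to the last square in (5), with the weights $\frac{1/3}{4/3-D}$ and $\frac{1-D}{4/3-D}$, which sum to one. This bounds the square by $(\alpha-1)\|\zeta\|^2+\beta t^2$. Hence

$$\langle\zeta,W\rangle^2\le\alpha s^2+(\alpha-1+\beta)t^2.$$

Taking $\zeta=Xx/\alpha+W_\perp/(\alpha-1+\beta)$ yields

$$\frac{S^2D^2}\alpha+\frac{(S^2-1)(1-D^2)}{\alpha-1+\beta}\le1.$$

After clearing denominators, this becomes $(S^2-\alpha)(\alpha-D^2)\le\beta(\alpha-S^2D^2)$. Since $\alpha>D^2$,

$$S^2-3S+3\le\beta\Big(1-\frac{S^2-1}{\alpha-D^2}\,D^2\Big).\tag{6}$$

**Step 3: inequality (6) is impossible.** The arithmetic–geometric mean inequality gives

$$\beta(1-D^2)=\kappa^2(S-D)(1+D)\le\frac{(S+1)^2}{\pi^2}.\tag{7}$$

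We use $\pi^2>9.8$ in both of the following cases.

*Case 1: $\alpha-D^2\le S^2-1$.* By (6) and (7), $9.8(S^2-3S+3)\le(S+1)^2$, that is,

$$8.8S^2-31.4S+28.4\le0.$$

The discriminant is $985.96-999.68<0$, a contradiction.

*Case 2: $\alpha-D^2>S^2-1$.* This condition reads $D^2<(S-1)(2-S)$. Hence $S<2$ and $|D|<1/2$, so

$$\beta=\kappa^2\Big(1+\frac{S-1}{1-D}\Big)\le3\kappa^2,\qquad\beta D^2\le\frac3{\pi^2}.$$

Moreover, $(S^2-1)/(\alpha-D^2)\ge(S+1)/3$. The right side of (6) is therefore at most

$$\beta(1-D^2)+\beta D^2\,\frac{2-S}3\le\frac{(S+1)^2+2-S}{\pi^2}.$$

It follows that

$$8.8S^2-30.4S+26.4\le0.$$

The discriminant is $924.16-929.28<0$, again a contradiction. ∎
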